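\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\lanes}{\mathcal{L}}
\newcommand{\mesh}{\mathcal{Q}}

\title{\Large \bf Adversarial Route Choice on Large Grids Defeats Every\\ Traffic Signal Controller with Limited Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Throughput guarantees for traffic signal control rest on statistical assumptions about turning. We show that no controller can retain them on a large grid if vehicles cannot overtake and drivers choose their routes adversarially as they go. On an $n\times n$ grid with turning lanes and bounded saturation flows, such drivers destabilize every controller that sees at most their next $n$ turns, while loading each junction to only an $O((\log^2 n/n)^{1/3})$ fraction of its capacity. Their routes have length $\Theta(n^2)$, visit each lane a bounded number of times, and differ only in the order of their turns. Against a deterministic controller the routes can be fixed in advance. For routes of at most $d$ distinct lanes and controllers without lookahead, the load that can be guaranteed on all networks is $\Theta(1/d)$. A controller that knows complete routes of bounded length and may hold any lane at red can carry any load $1-\epsilon$, but on one four-lane network this requires storage exponential in $1/\epsilon$.
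\end{abstract}

\section{Introduction}

Signal timing determines how much of the capacity of an urban road network can be used. Wongpiromsarn, Uthaicharoenpong, Frazzoli, Wang and Wang \cite{W14} and Varaiya \cite{V13} adapted backpressure routing \cite{TE92} to this task. They obtained distributed controllers that are throughput optimal in their models: queues are stable whenever the demand lies inside the capacity region.

A signal, however, has less authority than a packet router. It does not choose routes, it usually does not know them, and it cannot reorder the vehicles in a lane. The lack of control over routes is named as an obstacle in \cite{W14}. The proof there assumes that the traffic state, which determines how many vehicles can make each movement, is i.i.d.\ over time. Varaiya assumes fixed turning probabilities, and a recent review \cite{A26} lists this among the standing assumptions of the field, noting that real turning proportions respond to traffic conditions. Simulations in \cite{G14} show a throughput loss of about 20\% for a backpressure rule that uses aggregate queues and no turning ratios. On the positive side, the proportional scheduler \cite{BDW17} is throughput optimal for first-in-first-out (FIFO) queues without knowing routes, provided that arrivals on each route are i.i.d.

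Adversarial queueing theory \cite{B01,A01} removes such assumptions and asks only that no server be overloaded. Rules that reorder packets, such as longest-in-system, are then stable at every load below one \cite{A01}. FIFO is stable at loads below $1/d$ when paths have at most $d$ edges \cite{LPR04}. The result closest to ours is that of Bhattacharjee, Goel and Lotker \cite{BGL04} (see also \cite{KMS03}): FIFO can be unstable at any load $\rho>0$, on a specially built network of size polynomial in $1/\rho$. That result concerns one rule, under which servers never idle. A signal controller may meter entries, form platoons and flush the network, so it might avoid the instability.

Our objective is to determine whether it can. Assuming FIFO lanes and adversarial drivers, we prove three results.

First, on an $n\times n$ grid with turning lanes and bounded saturation flows, drivers can destabilize \emph{every} controller that sees at most their next $n$ turns, at load $O((\log^2 n/n)^{1/3})$. The controller may be centralized and randomized, and the lanes may have unlimited storage. Vehicles arrive at a constant rate and share one origin and one destination. Their routes have length $\Theta(n^2)$, revisit lanes a bounded number of times, and contain exactly the same turns in different orders. The arrival rate and turning ratios of the demand are thus fixed and may be given to the controller. The drivers react to the queues, but against a deterministic controller their routes can be fixed beforehand. The guaranteed load also tends to zero on any family of two-way street networks of growing treewidth, under the same lane assumptions and any fixed lookahead.

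Second, for routes of at most $d$ distinct lanes and controllers without lookahead, the load that can be guaranteed on all networks lies between $1/d$ and $900/(d-1)$. In particular, the stability bound of \cite{LPR04} for FIFO is tight up to a constant factor.

Third, a controller that knows complete routes of bounded length and may hold any lane at red can carry any load $1-\epsilon$. On a network of four lanes, even such a controller needs storage exponential in $1/\epsilon$.

To our knowledge, these are the first instability results at vanishing load that cover all ways of idling FIFO queues. The device of choosing routes after seeing what a policy does appears in \cite{LMR94,LPR04}. Our two positive statements serve as benchmarks and use known ideas, which we credit where they occur.

Section \ref{sec:prelim} collects definitions and known facts, and Section \ref{sec:prob} states the problem. Section \ref{sec:strategy} constructs the drivers' strategy, Section \ref{sec:eval} proves the main theorem, and Section \ref{sec:examples} applies it to street networks. Sections \ref{sec:length} and \ref{sec:complete} contain the second and third results. Sections \ref{sec:discussion} and \ref{sec:conclusions} discuss their scope and the remaining questions.

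\section{Preliminaries}
\label{sec:prelim}

Time is divided into slots $t=0,1,\ldots$, the network starts empty, and logarithms are to base 2. Vehicles arrive \emph{at constant rate} $\lambda$ if $\lfloor\lambda t\rfloor$ of them arrive before slot $t$. The \emph{backlog} $Q(t)$ is the number of vehicles that have arrived but not left before slot $t$.

\begin{definition}
A run is \emph{stable} if $\limsup_{t\to\infty}\frac1t|\{\tau<t: Q(\tau)>V\}|\to0$ as $V\to\infty$.
\end{definition}

This is equivalent to the definition in \cite{W14}. If the arrivals per slot are bounded and $\limsup Q(t)/t>0$, the run is unstable, since $Q(t)\ge\eta t$ forces a backlog of at least $\eta t/2$ during the preceding $\Omega(t)$ slots.

We use two facts about finite graphs. A \emph{link} is an edge together with a direction.

\begin{proposition}[\cite{KS00}]
\label{prop:uturn}
In a connected graph of minimum degree at least two that is not a cycle, every link can be reached from every other by a walk without U-turns.
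\end{proposition}

The \emph{wall of order $n$} is obtained from the grid with $2n$ columns and $n$ rows by deleting the edges $\{(x,y),(x,y+1)\}$ with $x+y$ odd, and then the vertices of degree one. Its maximum degree is three, so a graph that has it as a minor contains a subdivision of it. The grid-minor theorems therefore give the following.

\begin{proposition}[\cite{CC16,RST94}]
\label{prop:wall}
There is an absolute constant $\alpha>0$ such that every graph of treewidth $k$ contains a subdivided wall of order $\Omega(k^\alpha)$. For planar graphs the order is $\Omega(k)$.
\end{proposition}

\section{The Traffic Signal Control Problem}
\label{sec:prob}

A road network consists of a finite set $\lanes$ of lanes, each ending at a junction, and a relation specifying which lane may follow which. Vehicles arrive at \emph{entry lanes}, which receive no other traffic. A \emph{route} is a finite walk through the lanes that begins with an entry lane. Each lane is a FIFO queue, with unlimited storage unless stated otherwise.

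In each slot, junction $i$ releases vehicles from the heads of its lanes. Only vehicles present at the start of the slot can be released. The numbers released form a vector in a finite set $\Xi_i$ of nonnegative integer vectors, which contains the unit vectors and is closed downward. At the end of the slot, each released vehicle joins its next lane or leaves the network. Vehicles released from the same lane keep their order, and the controller breaks all other ties.

In the terms of \cite{W14}, $\Xi_i$ consists of the vectors dominated by the discharge of some admissible split plan. It can therefore express phase sequences and limits on green time. Downward closure also lets the controller hold any lane at red. Our negative results apply a fortiori to controllers without this power.

For a vector $y\ge0$ indexed by lanes, let $y^i$ be its restriction to junction $i$. The time that the busiest junction needs to serve $y$ is
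\[
\gamma(y)=\max_i\ \min\Big\{\sum_{\xi\in\Xi_i}\theta_\xi:\ \theta\ge0,\ \sum_{\xi\in\Xi_i}\theta_\xi\,\xi\ge y^i\Big\}.
\]
The function $\gamma$ is monotone, subadditive and positively homogeneous, and $\gamma(y)\le\max_i\|y^i\|_1$. A basic optimal solution has at most $|\lanes|$ nonzero weights. Rounding them up shows that an integer vector $y$ of waiting vehicles can be released within $\gamma(y)+|\lanes|$ slots.

\begin{definition}
Let $Y_q[s,t)$ count the visits to lane $q$, with multiplicity, in the routes of the vehicles that arrive in slots $s,\ldots,t-1$. A demand has \emph{load at most $\rho$}, with \emph{burst} $b$, if
\[
\gamma(Y[s,t))\le\rho(t-s)+b\qquad\text{for all }s\le t.
\]
\end{definition}

For constant flows, $\rho<1$ is the usual condition that every junction has spare capacity.

A controller has \emph{lookahead} $r$ if its decisions depend only on the network, the past, its own random bits, and the next $r$ lanes of each vehicle present. It sees the end of a route if fewer than $r$ lanes remain. A \emph{drivers' strategy} extends routes over time as a function of the past, without changing anything already shown to the controller.

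Suppose the controller is deterministic. Running a deterministic strategy against it produces one list of routes. If these routes are fixed in advance, the controller makes the same observations and hence the same decisions. Thus, for deterministic controllers, our negative results need no reaction by the drivers.

\textbf{Traffic Signal Control Problem:} Find the largest load at which a controller with a given lookahead can keep the network stable against all drivers' strategies.

\section{Route Choice Strategy}
\label{sec:strategy}

Roughly, the drivers arrange that most progress along routes must pass through a few lanes. The network then works no faster than these lanes. The lanes keep changing, so no vehicle uses any of them often and the load stays small. We describe the strategy on an abstract structure, which Section \ref{sec:examples} finds in street networks.

\begin{definition}
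Let $c\ge1$ be an integer. A \emph{$c$-mesh of order $n$} is a set $\mesh$ of non-entry lanes, together with one entry lane, with the following properties.
\begin{itemize}
\item $\mesh$ is partitioned into an $n\times n$ array of nonempty cells of at most $c$ lanes each.
\item Each row and each column has a \emph{circuit}, a closed walk in $\mesh$ that visits all its lanes. The $2n$ circuits together visit no lane more than $c$ times.
\item The entry lane feeds a lane $q_0\in\mesh$, and routes may end with $q_0$.
\item At most $c$ of these lanes end at any junction. In one slot, none can release more than $c$ vehicles or receive more than $c$ from the others.
\end{itemize}
\end{definition}

A \emph{step} of a circuit is a passage from one of its lanes to the next. Every circuit has at least $n$ steps, and every row circuit shares a lane with every column circuit. Fix one lane in each row and call it the \emph{gate} of that row. Put
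\[
N=|\mesh|,\qquad w=\lceil\log(cNn)\rceil,\qquad H=\lfloor n/4\rfloor,\qquad K=\lceil(nw)^{2/3}\rceil .
\]
Since $n^2\le N\le cn^2$, we have $w=O(\log n)$ for fixed $c$. We take $n$ large enough that $w^2\le n/2$; then $K\le N$.

\subsection{Legs}

On arrival, a vehicle is given a route consisting of the entry lane, $q_0$, and $n$ steps along the row circuit of $q_0$. This circuit is its \emph{current circuit}, and the entry lane is its \emph{checkpoint}. A checkpoint is a particular position in a route. At the end of the slot in which a vehicle leaves its checkpoint, it makes a \emph{decision}, which appends a \emph{leg} to its route.

An \emph{ordinary leg} has a target circuit $\Gamma$ and a target lane $q$ on $\Gamma$. It is built as follows.
\begin{enumerate}
\item If the current circuit is perpendicular to $\Gamma$, follow it to a lane of $\Gamma$. Otherwise choose a perpendicular \emph{transfer circuit} that the vehicle has not used for a transfer before. Follow the current circuit to the transfer circuit, and the latter to $\Gamma$.
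\item Follow $\Gamma$ for at least one step, until $q$ is reached. This visit is the new checkpoint.
\item Add $n$ more steps along $\Gamma$, which becomes the current circuit.
\end{enumerate}
The last item ensures that a controller with lookahead $n$ sees only lanes that are already fixed. A vehicle will get at most $H$ ordinary legs, so a transfer circuit is always available. The \emph{final leg} is the extension given by the next lemma. No decision follows it.

\begin{lemma}
\label{lem:euler}
If no circuit has been the target of more than two legs of a vehicle, its route can be extended to end at $q_0$ after making every step of every circuit exactly ten times.
\end{lemma}
\begin{IEEEproof}
A target circuit is followed for at most three laps: one to reach the checkpoint, one for the $n$ further steps, and one to leave it. The initial circuit accounts for at most two laps and a transfer for one. Hence each step has been made at most $2\cdot3+2+1=9$ times.

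Form the directed multigraph on $\mesh$ with ten copies of each step. All in-degrees equal the out-degrees, and the route so far is a trail from $q_0$ to some lane $q$. Deleting this trail leaves a copy of every circuit, so the remainder is strongly connected. By its degrees, it has an Euler trail from $q$ to $q_0$.
\end{IEEEproof}

\subsection{Epochs and Periods}

Let $\Phi(t)$ be the number of vehicles in $\mesh$ outside its $K$ longest queues at the start of slot $t$. Time is cut into consecutive \emph{epochs}. The epoch starting at $t_0$ has length $L$, the largest power of two not exceeding $\max\{1,\Phi(t_0)/(4cK)\}$.

\begin{lemma}
\label{lem:epoch}
At most $10cKL$ distinct vehicles leave a lane during the epoch. If $L\ge2$, then at the end of every slot of the epoch each of the $K$ longest queues in $\mesh$ holds at least $cL/N$ vehicles.
\end{lemma}
\begin{IEEEproof}
We have $\Phi(t_0)<8cKL$. Any other vehicle that moves must first leave the entry lane or one of the $K$ queues that were longest at $t_0$. These release at most $c(K+1)L\le2cKL$ vehicles. This proves the first claim.

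For a fixed set $U$ of $K$ lanes, the number of vehicles in $\mesh\setminus U$ changes by at most $c(K+1)\le2cK$ per slot. The same is true of $\Phi$, which is the minimum of these numbers over $U$. If $L\ge2$, then $\Phi(t_0)\ge4cKL$, so $\Phi\ge2cKL$ up to time $t_0+L$. Each of the $K$ longest queues holds at least $\Phi/N$ vehicles.
\end{IEEEproof}

Let $J=\min\{w,\log L\}$. For $j=0,\ldots,J$, divide the epoch into \emph{$j$-periods} of length $L_j=L/2^j$. At the start of each $j$-period, in increasing order of $j$, the drivers select a nonempty set $Z_j$ of at most $w$ gates. It is disjoint from the current sets $Z_0,\ldots,Z_{j-1}$ and is specified in Lemma \ref{lem:gates}.

\subsection{Decisions}

The \emph{level} of a decision is the least $j\le J$ such that the vehicle has made no earlier decision of level $j$ in the current $j$-period. If there is no such $j$, the level is $J+1$. A decision of level $j$ follows the first applicable rule.
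\begin{enumerate}
\item[R1)] A vehicle that has had $H$ ordinary legs takes the final leg.
\item[R2)] If $j\le J$, the vehicle takes a \emph{gate leg}. Its target is a gate in $Z_j$ that was not the target of an earlier gate leg of this vehicle, on the row circuit of that gate. If there is no such gate, the vehicle takes the final leg.
\item[R3)] If $j=J+1$, the vehicle takes a \emph{delay leg}. Its target is one of the $K$ currently longest queues in $\mesh$, on the circuit of that lane's row or column. This circuit must not have been the target of an earlier delay leg of the vehicle. If there is no such choice, the vehicle takes the final leg.
\end{enumerate}
All ties are broken by a fixed rule. Each circuit is a vehicle's target at most twice, so Lemma \ref{lem:euler} applies.

\begin{lemma}
\label{lem:gates}
$Z_j$ can be selected so that, in its period, at most $L_j/n$ decisions of level $j$ produce a final leg under R2.
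\end{lemma}
\begin{IEEEproof}
At the start of the period, call a vehicle \emph{blocked} if every gate of $Z_j$ has been the target of one of its gate legs. A vehicle that has not entered $\mesh$ is not blocked. A vehicle in $\mesh$ can make a decision in the period only if it is among the first $cL_j$ in its lane. There are at most $cNL_j$ such candidates.

Draw $w$ gates independently and uniformly from those outside $Z_0,\ldots,Z_{j-1}$. There are at least $n-w^2\ge n/2$ of these, and a vehicle has had at most $n/4$ gate legs. So each candidate is blocked with probability at most $2^{-w}$. Some outcome blocks at most $cNL_j2^{-w}\le L_j/n$ candidates, and we take it as $Z_j$.

Within the period, any decisions that a vehicle makes before its level-$j$ decision have levels below $j$. Their gates lie outside $Z_j$. Hence only blocked candidates find no gate at level $j$.
\end{IEEEproof}

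\section{Controller Performance Evaluation}
\label{sec:eval}

We first bound the number of decisions that any controller can bring about.

\begin{lemma}
\label{lem:count}
An epoch of length $L$ contains at most $cwL$ decisions of level $J+1$, and at most $(10cK+2cw(w+1))L$ decisions in all.
\end{lemma}
\begin{IEEEproof}
A vehicle makes at most one decision of level 0 in the epoch. By Lemma \ref{lem:epoch}, there are at most $10cKL$ of these.

Let $1\le j\le J+1$. A vehicle making a decision of level $j$ has already made one of level $j-1$ in the current $(j-1)$-period. That decision sent it to a gate in $Z_{j-1}$, and it has since left this gate. The gates in $Z_{j-1}$ release at most $cwL_{j-1}$ vehicles during the period. So at most $cwL_{j-1}$ vehicles make decisions of level $j$ in it. For $j\le J$ each makes at most two, one per $j$-period, giving at most $2cwL$ in the epoch.

It remains to show that a vehicle makes at most one decision of level $J+1$ per $J$-period. This is clear if $L_J=1$, since a vehicle leaves at most one lane per slot. Otherwise $J=w$ and $L_J\le L/N$. A decision of level $J+1$ then gives either the final leg or a delay leg. In the latter case, Lemma \ref{lem:epoch} shows that the target lane holds at least $cL_J$ vehicles at the time of the decision. All of them must leave that lane before the vehicle leaves its new checkpoint, however long it takes to get there. This takes at least $L_J$ further slots, so the vehicle's next decision falls after the current $J$-period.
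\end{IEEEproof}

A vehicle normally needs many decisions before it can leave. The bound on decisions therefore limits the throughput.

\begin{theorem}
\label{thm:main}
For every $c$ there is a constant $C$ with the following property. On any network with a $c$-mesh of order $n\ge C$, there are a rate $\lambda>0$ and a drivers' strategy such that, in every run of every controller with lookahead at most $n$:
\begin{enumerate}
\item[(a)] vehicles arrive at one entry lane at constant rate $\lambda$, and every route consists of that lane and an Euler tour from $q_0$ of one fixed multigraph of lane transitions;
\item[(b)] the demand has load at most $C(\log^2n/n)^{1/3}$, with burst at most $C$;
\item[(c)] $Q(t)\ge\lambda t/3-1$ for all $t$.
\end{enumerate}
If the controller is deterministic, the routes can be fixed in advance.
\end{theorem}
\begin{IEEEproof}
We count final legs. A vehicle that takes one under R1 has made at least $H$ decisions. By Lemma \ref{lem:gates}, at most $(w+1)L/n$ final legs are taken under R2 in an epoch of length $L$.

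Suppose a vehicle takes its final leg under R3, and its delay legs have used $u$ rows and $v$ columns. Each of the $K$ longest queues lies both in one of these rows and in one of these columns. Thus $K\le cuv\le c(u+v)^2/4$, and the vehicle has made at least $2\sqrt{K/c}$ decisions of level $J+1$, counted over all epochs.

Sum Lemma \ref{lem:count} over the epochs. If an epoch ends at time $t$, at most $\sigma t$ final legs have been taken by then, where
\[
\sigma=\frac{10cK+2cw(w+1)}{H}+\frac{w+1}{n}+\frac{cw}{2\sqrt{K/c}}
=O\big((\log^2n/n)^{1/3}\big).
\]
Since $\Phi(t_0)\le ct_0$, an epoch starting at $t_0$ has length at most $\max\{1,t_0\}$. So for each $t\ge1$ some epoch ends in $[t,2t]$, and at most $2\sigma t$ vehicles have left by time $t$. Taking $\lambda=3\sigma$ proves (c).

If a vehicle never receives its final leg, complete its route by Lemma \ref{lem:euler}; the controller never sees this completion. Now (a) holds for all vehicles. Each route visits each lane at most $10c+1$ times, and at most $c$ used lanes end at any junction. Therefore
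\[
\gamma(Y[s,t))\le c(10c+1)\big(\lambda(t-s)+1\big),
\]
which gives (b). The last assertion was explained in Section \ref{sec:prob}.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

The \emph{street network} on a simple graph $G$ has a junction at every vertex and a link in each direction on every edge. Every pair $(a,b)$ of consecutive links other than a U-turn has its own lane. This lane ends at the junction between $a$ and $b$ and may be followed by any lane $(b,b')$. These are the movement queues of \cite{V13}. Trips may begin at any lane, through an entry lane, and may end with any lane. The sets $\Xi_i$ are arbitrary, except that no lane releases more than $\mu$ vehicles per slot.

\begin{corollary}
\label{cor:grid}
The conclusions of Theorem \ref{thm:main} hold, with $C$ depending only on $\mu$, for the street network on the $n\times n$ grid with $n\ge C$. On any graph of sufficiently large treewidth $k$ they hold with $n=\Omega(k^\alpha)$, and with $n=\Omega(k)$ if the graph is planar.
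\end{corollary}
\begin{IEEEproof}
On the grid, let cell $(x,y)$ consist of the at most 12 movement lanes ending at junction $(x,y)$. Two lanes in equal or adjacent cells lie in a common $4\times4$ subgrid. By Proposition \ref{prop:uturn}, a walk of bounded length inside that subgrid leads from one to the other. List the lanes of a row cell by cell, from left to right and back, and join consecutive lanes by such walks. Treat the columns likewise. Each lane lies on a bounded number of these walks. Adding one entry lane gives a $c$-mesh with $c$ depending only on $\mu$.

The same construction works on the wall of order $n$. Let cell $(x,y)$ consist of the lanes ending at $(2x-1,y)$ or $(2x,y)$, and use subwalls of bounded size in place of subgrids.

In a subdivided wall, a link $a$ of the wall becomes a path. The lanes along this path that end at its inner vertices, if any, form a chain. Treat the chain as a single lane and place it in the cell of the lanes $(a,b)$. Every circuit that visits one of those lanes passes through the chain. A chain preserves order, receives and releases a bounded number of vehicles per slot, and takes at least one slot to cross. Lemmas \ref{lem:euler}--\ref{lem:count} and the proof of (c) use no other property of a lane. The load bound also persists, since at most seven used lanes end at any junction. Proposition \ref{prop:wall} completes the proof.
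\end{IEEEproof}

\section{Routes of Bounded Length}
\label{sec:length}

The routes in Theorem \ref{thm:main} are long and revisit lanes. We now show that some length is necessary, and that on general networks revisits are not needed against controllers without lookahead.

The \emph{loop network} with $n$ loops has one junction, one entry lane, and $n$ \emph{loop lanes}, each of which may follow any other lane. Routes may end with any lane. Every lane can release one vehicle per slot, independently of the others. For example, a slot may be a cycle with one phase per approach and a maximum green time that admits one vehicle.

\begin{theorem}
\label{thm:length}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] On every network, some deterministic controller with lookahead 0 keeps the backlog bounded for all demands of load $\rho<1/d$ whose routes have at most $d$ lanes.
\item[(b)] On the loop network with $6(d-1)^3$ loops, some drivers' strategy makes every run of every controller with lookahead 0 unstable at load at most $900/(d-1)$. Its routes have at most $d$ lanes, all distinct. For a deterministic controller they can be fixed in advance.
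\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) This is the usual batching argument; see, e.g., \cite{HS08}. Take all vehicles waiting at the entries as a batch and clear them in $d$ rounds, each of which advances every remaining vehicle of the batch by one lane. Then take the next batch, waiting one slot if it is empty. A batch that accumulated during $X$ slots is cleared within $d(\rho X+b+|\lanes|)$ slots. Since $\rho d<1$, the durations stay bounded.

(b) Put $H=d-1$ and $n=6H^3$. A driver chooses the next lane on being released. A vehicle released from its $H$th loop lane leaves the network. Every other release is called a \emph{move}.

\emph{Epochs.} Number the slots of an epoch $1,2,\ldots$. A vehicle's first move in the epoch is \emph{fresh}, and its later moves are \emph{repeats}. Let $F(t)$ count the fresh moves in slots $1,\ldots,t$. The epoch ends with the first slot $\tau$ such that $F(\tau)\le128\tau$. Such a slot exists, because $F(t)$ is at most $t$ plus the number of vehicles initially in the loops.

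In each slot we treat the repeats first and then the fresh moves, one at a time. The $f$th fresh move of the epoch has \emph{index} $\lfloor\log f\rfloor$. A repeat in slot $t$ has the index $i$ for which
\[
2^{i+1}-1\le F(t-1)<2^{i+2}-1 .
\]
Thus all $2^i$ fresh moves of index $i$ occur in earlier slots than any repeat of index $i$. Any move of index $i$ in slot $t$ has $128(t-1)\le F(t-1)<2^{i+2}$, so
\begin{equation}
\label{eq:slot}
t<1+2^{i-5}.
\end{equation}

\emph{Target lanes.} Just before treating fresh move number $2^i$, choose a set $Y_i$ of four loop lanes. A vehicle is \emph{unfit} for $Y_i$ if its route at this moment contains two or more of them. By (\ref{eq:slot}), all moves of index $i$ occur by slot $2^i$. An unfit vehicle that makes such a move must therefore be among the first $2^i$ of a loop lane at the start of the current slot. For a uniformly random $Y_i$, each of these at most $n2^i$ candidates is unfit with probability at most $6(H/n)^2$. We can thus choose $Y_i$ so that at most $6H^22^i/n=2^i/H$ candidates are unfit.

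\emph{Rules.} A vehicle that makes a move of index $i$ and is unfit for $Y_i$ leaves the network. Otherwise, on a fresh move, it joins the lane of $Y_i$ that has received the fewest fresh moves of index $i$, among those that it has not visited. On a repeat, it joins an unvisited lane among the three lanes of $Y_i$ that received the most fresh moves of index $i$.

We check that the last rule can be followed. Once all fresh moves of index $i$ have been made, let $m$ be the second smallest of the four counts. A fit vehicle making a fresh move has visited at most one lane of $Y_i$. So it always joined a lane with count at most $m$, and all final counts are at most $m+1$. At least $2^{i-1}$ of these vehicles are fit, so $m\ge2^{i-3}-1$.

A vehicle that joins a lane on a repeat of index $i$ is therefore preceded by at least $m$ vehicles that joined it in this epoch. These leave in distinct slots, starting from slot 2 at the earliest. Hence the vehicle cannot move again before slot $m+2\ge1+2^{i-3}$. By (\ref{eq:slot}),
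\begin{equation}
\label{eq:jump}
\text{all its later moves in the epoch have index greater than } i+2 .
\end{equation}
Every repeat treated after $Y_i$ was chosen has index at least $i-1$. By induction on time and (\ref{eq:jump}), a vehicle making a repeat of index $i$ has made no other repeat since that choice. If it is fit, it has visited at most two lanes of $Y_i$: one before the choice and one through its fresh move. One of the three permitted lanes is thus available.

\emph{Counting.} By (\ref{eq:jump}), repeats of index $i$ are made by distinct vehicles. There are fewer than $2^{i+2}$ of them, and none unless $2^{i+1}\le F(\tau)+1$. Summing over $i$ gives at most $4F(\tau)$ repeats. The epoch therefore contains at most $5F(\tau)\le640\tau$ moves. The number of unfit vehicles that leave is at most
\[
\sum_{i:\,2^i\le F(\tau)}2^i/H\le256\tau/H .
\]
Every other vehicle that leaves has made $H$ moves since its arrival. So if an epoch ends at absolute time $t$, at most $896t/H$ vehicles have left by then.

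Arrivals at constant rate $900/H$ now give $\limsup Q(t)/t>0$. A vehicle that is held forever ends its route with its present lane. No route repeats a lane, so the load is at most $900/H$, with burst 1.
\end{IEEEproof}

In the adversarial queueing model \cite{B01,A01}, each edge of a directed graph forwards one packet per step whenever its queue is nonempty. The adversary may inject packets on any paths, subject to a rate and burst bound on each edge. We assume that ties are broken by a fixed order of the incoming edges.

\begin{corollary}
In this model, the supremum of the rates at which FIFO is stable on all networks, for simple paths of at most $d$ edges, is $\Theta(1/d)$.
\end{corollary}
\begin{IEEEproof}
Stability at rates below $1/d$ is proved in \cite{LPR04}. For the converse, represent each lane $q$ of the loop network by an edge $(u_q,v_q)$, and add an edge $(v_q,u_{q'})$ whenever $q'$ may follow $q$. An added edge is fed by a single edge, so it delays each packet by exactly one step. FIFO on this graph thus acts as a deterministic controller with lookahead 0, which holds each vehicle for at least one extra slot in each loop lane. Theorem \ref{thm:length}(b) gives instability at rate $900/(d-1)$, with simple paths of fewer than $2d$ edges.
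\end{IEEEproof}

\section{Complete Route Information}
\label{sec:complete}

We finally consider controllers that learn each complete route on arrival. They can serve the demands of Theorem \ref{thm:main} once $n$ is large, but near capacity they need very long lanes.

\subsection{Sufficient Storage}

The following construction moves platoons in lockstep, as in stop-and-go queueing \cite{G90}. The platoon length is selected by a multiscale averaging argument of the kind used for prediction in \cite{D13,QV19}.

\begin{proposition}
\label{prop:known}
Fix a network, a maximum route length $d$ and a burst $b$. For each $\epsilon\in(0,1)$, some controller that learns complete routes on arrival keeps the backlog below $2^{O(1/\epsilon^2)}$ for all demands of load at most $1-\epsilon$.
\end{proposition}
\begin{IEEEproof}
Constants may depend on the network, $d$ and $b$. The number of arrivals per slot is at most a constant $A$. Group the arrivals into batches of $M=2^m$ slots. It suffices to clear each batch within the following $M$ slots, for some $m=O(1/\epsilon^2)$.

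For slot $s$ of a batch, let $a_{q,h}(s)$ count the arriving vehicles whose $h$th lane is $q$. Let $x^j(k)$ be the sum of the vectors $a(s)$ over the \emph{frame} $k2^j\le s<(k+1)2^j$, and put $x^j(k)=0$ outside the batch. Define
\[
V_j=\sum_k\|x^j(k)-x^j(k-1)\|_1,\qquad D_j=\sum_k\|x^j(2k)-x^j(2k+1)\|_1 .
\]
The differences $x^j(k)-\frac12x^{j+1}(\lfloor k/2\rfloor)$ have total $\ell_1$ norm $D_j$. Hence $V_j\le\frac12V_{j+1}+2D_j$. As $V_m\le2AM$, summing gives $\sum_{j<m}V_j\le2AM+4\sum_{j<m}D_j$. Bessel's inequality for the Haar basis gives
\[
\sum_{j<m}\sum_k2^{-j-1}\|x^j(2k)-x^j(2k+1)\|_2^2\le A^2M .
\]
By Cauchy--Schwarz, $\sum_{j<m}D_j\le AM\sqrt{|\lanes|dm}$. So some $j$ with $m/2\le j<m$ has $V_j=O(M/\sqrt m)$.

Use this $j$. In round $k$, the entry lanes release frame $k$, and every other lane releases exactly the vehicles it held at the start of the round. This respects FIFO. Lane $q$ releases $y_q(k)=\sum_hx^j_{q,h}(k-h+1)$ vehicles. The routes of frame $k$ visit it $\hat y_q(k)=\sum_hx^j_{q,h}(k)$ times, and $\sum_k\|y(k)-\hat y(k)\|_1\le dV_j$. There are at most $\sqrt M+d$ rounds, so their total duration is at most
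\[
(1-\epsilon)M+dV_j+(b+|\lanes|)(\sqrt M+d).
\]
This is at most $M$ when $m$ is a sufficiently large multiple of $1/\epsilon^2$.
\end{IEEEproof}

\subsection{Necessary Storage}

Consider the loop network with entry lane 0 and loop lanes $1,2,3$. Let every route visit each loop lane exactly once, so that the load equals the arrival rate. Let $Q_q(t)$ be the queue length in lane $q$ and $S_q(t)$ the number of its releases before slot $t$. Then $W_q=S_0-S_q$ counts the vehicles in the loops that have yet to leave lane $q$. Put $W=W_1+W_2+W_3$.

Number the vehicles $0,1,\ldots$, and suppose that they all leave the entry lane. Let $t_i$ be the time just after vehicle $i$ does so. For an interval $P$ of vehicle numbers, its \emph{span} is $[t_{\min P},t_{\max P}]$. Let $I(P)$ count the \emph{idle pairs} in it: pairs of a lane and a slot $t$ with $t_{\min P}\le t<t_{\max P}$ in which that lane releases nothing.

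A \emph{test of scale $T$}, for an integer $T\ge1$, consists of three consecutive segments of $\ell=2^{11}T$ vehicles. In segment $z\in\{1,2,3\}$, routes alternate between $uvz$ and $vuz$, where $u,v$ are the other two loop lanes. We allow up to $2^{-10}\ell$ vehicles of a test to visit the loops in other orders.

\begin{lemma}
\label{lem:test}
Let $\theta=2^{-7}$. If $P$ contains a test of scale $T$ and a vehicle $i_0$ with $T\le W(t_{i_0})<2T$, then $I(P)>\theta T$.
\end{lemma}
\begin{IEEEproof}
Suppose $I(P)\le\theta T$. Then each $W_q$ varies by at most $\theta T$ over the span, and the loops hold at most $W\le3T$ vehicles. A vehicle at position $p$ of a lane stays there for at most $p+\theta T$ integer times of the span. So each vehicle is in the loops for at most $10T$ such times.

Choose $z$ to minimize $W_z(t_{i_0})$, and put $\Delta=W_u+W_v-\frac32W_z$. Then $\Delta(t_{i_0})\ge T/6$, and throughout the span
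\begin{equation}
\label{eq:lower}
\Delta\ge T/6-\tfrac72\theta T .
\end{equation}
Below, sums run over the $\ell$ times $t_i$ with $i$ in segment $z$. Call a vehicle \emph{regular} if it belongs to this segment and has its prescribed route. Let $E$ count the other vehicles in the loops. At most $3T$ of them precede the segment, so $\sum E\le10T(2^{-10}\ell+3T)$.

Let $G_u$ count the regular vehicles in lane $u$ for which $u$ is the first loop, and define $G_v$ likewise. Then
\[
W_u\le Q_u+G_v+E,\qquad W_v\le Q_v+G_u+E,\qquad W_z\ge Q_u+Q_v+Q_z-E,
\]
and therefore
\begin{equation}
\label{eq:upper}
\Delta\le G_u+G_v-\tfrac12(Q_u+Q_v)-\tfrac32Q_z+\tfrac72E .
\end{equation}

A regular vehicle $i$ with first loop $u$ contributes at most $Q_u(t_i)+\theta T$ to $\sum G_u$, and similarly for $v$. Split the segment into consecutive pairs. The two times in a pair differ by at most $1+\theta T$, and a loop queue changes by at most 3 per slot. So its length at either time exceeds its average over the pair by at most $\frac32(1+\theta T)$. It follows that
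\[
\sum(G_u+G_v)\le\tfrac12\sum(Q_u+Q_v)+\ell\big(\tfrac32+\tfrac52\theta T\big).
\]
An empty lane is idle, so $\sum Q_z\ge\ell-1-\theta T\ge\ell-2T$. Sum (\ref{eq:lower}) and (\ref{eq:upper}) over the $\ell$ times, insert these bounds and divide by $\ell T$. We obtain
\[
\tfrac16\le6\theta+35\cdot2^{-10}+108\cdot2^{-11}<0.14,
\]
a contradiction.
\end{IEEEproof}

We now place tests of all relevant scales in one sequence of routes.

\begin{theorem}
\label{thm:storage}
Let $0<\epsilon\le1/2$. Suppose that each of the three loop lanes holds at most $B\ge1$ vehicles, where $\log(18B)<2^{-36}/\epsilon$. Then there is a demand of load $1-\epsilon$, with a periodic sequence of routes, under which every controller is unstable, even one that knows the whole demand in advance.
\end{theorem}
\begin{IEEEproof}
Put $m=\lfloor\log(9B)\rfloor+1$ and $R=2^{26}m$. For $j=0,\ldots,m-1$, cut the vehicle numbers into consecutive \emph{$j$-blocks} of length $R2^j$. In each $j$-block, write a test of scale $2^j$ starting at its midpoint. Smaller scales overwrite larger ones, and all remaining vehicles take the route $123$.

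For $j'<j$, a test of scale $2^j$ begins at the start of a $j'$-block. Tests of scale $2^{j'}$ cover at most a fraction $6\cdot2^{11}/R$ of any interval beginning there. So a test with segments of length $\ell$ has at most $3\ell m\cdot6\cdot2^{11}/R\le2^{-10}\ell$ vehicles overwritten, as permitted.

Let vehicles arrive at constant rate $1-\epsilon$. If some vehicle never leaves the entry lane, the run is unstable. Otherwise consider the first $x$ vehicles, where $x$ is a multiple of $R2^{m-1}$. Since $1\le W(t_i)\le9B$, each vehicle $i$ has a unique $j<m$ with $2^j\le W(t_i)<2^{j+1}$. Mark the $j$-block containing $i$.

Any two blocks are nested or disjoint, so the maximal marked blocks partition the $x$ vehicles. By Lemma \ref{lem:test}, each such block $P$ has $I(P)>\theta|P|/R$. On the other hand, the number of idle pairs before $t=t_{x-1}$ is
\[
4t-\sum_{q=0}^3S_q(t)=4t-4x+W(t)\le4t-4x+9B .
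\]
Hence $t\ge(1+2^{-35}/m)x-9B/4$. The hypothesis gives $2^{-35}/m>2\epsilon$, so $(1-\epsilon)(1+2^{-35}/m)>1$. Since $Q(t)\ge\lfloor(1-\epsilon)t\rfloor-x$, we obtain $\limsup Q(t)/t>0$.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

Three points help to interpret these results.
\begin{enumerate}
\item Scope: Corollary \ref{cor:grid} covers the controllers of \cite{W14,V13,BDW17}, and any predictive or learning controller with the stated lookahead. It does not contradict their theorems, whose independence assumptions our drivers violate. It shows that those assumptions cannot be replaced by knowledge of the flows and turning ratios of the demand, whichever algorithm is used.

\item Information and storage: The loss in Theorem \ref{thm:main} comes from missing route information, since Proposition \ref{prop:known} serves the same demands when their routes are announced. Central coordination and longer lanes do not prevent it. Theorem \ref{thm:storage} bears on the finite road capacity left open in \cite{W14}: with arbitrary routes, storage $B$ can cost an $\Omega(1/\log B)$ fraction of the capacity even under complete information.

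\item Limitations: Our drivers cooperate to cause congestion and do not minimize their own travel times. The constants are large, so the results restrict what can be guaranteed and do not predict the behavior of a city of ordinary size. Against randomized controllers, Theorems \ref{thm:main} and \ref{thm:length}(b) use drivers who react during the trip.
\end{enumerate}

\section{Conclusions and Future Work}
\label{sec:conclusions}

We studied signal control on FIFO lanes under adversarial route choice. On large grids, no controller whose lookahead is at most the side length can guarantee a constant fraction of the capacity. Over all networks, the best guarantee without lookahead is of order $1/d$ for routes of at most $d$ distinct lanes. Complete route information restores every load below one, but may require exponential storage.

We do not know the best exponent in Corollary \ref{cor:grid}, nor where the logarithm of the necessary storage lies between $1/\epsilon$ and $1/\epsilon^2$. The question of most practical interest is whether the guaranteed load on a grid still tends to zero when every driver must follow a shortest path.

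\begin{thebibliography}{99}
\bibitem{W14} T. Wongpiromsarn, T. Uthaicharoenpong, E. Frazzoli, Y. Wang, and D. Wang, ``Throughput optimal distributed traffic signal control,'' arXiv:1407.1164, 2014.
\bibitem{V13} P. Varaiya, ``Max pressure control of a network of signalized intersections,'' \emph{Transportation Research Part C}, vol. 36, 2013.
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol. 37, 1992.
\bibitem{A26} A. Al Asif, C. Tan, V. V. Gayah, and H. Liu, ``A review of max-pressure traffic signal control algorithms: State of the art and research opportunities,'' arXiv:2611.04029, 2026.
\bibitem{G14} J. Gregoire, E. Frazzoli, A. de La Fortelle, and T. Wongpiromsarn, ``Back-pressure traffic signal control with unknown routing rates,'' arXiv:1401.3357, 2014.
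\bibitem{BDW17} M. Bramson, B. D'Auria, and N. Walton, ``Proportional switching in FIFO networks,'' arXiv:1412.4390, 2014.
\bibitem{B01} A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P. Williamson, ``Adversarial queuing theory,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{A01} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu, and J. Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{LPR04} Z. Lotker, B. Patt-Shamir, and A. Ros\'en, ``New stability results for adversarial queuing,'' \emph{SIAM J. Computing}, vol. 33, 2004.
\bibitem{BGL04} R. Bhattacharjee, A. Goel, and Z. Lotker, ``Instability of FIFO at arbitrarily low rates in the adversarial queueing model,'' \emph{SIAM J. Computing}, vol. 34, 2004.
\bibitem{KMS03} D. Koukopoulos, M. Mavronicolas, and P. Spirakis, ``FIFO is unstable at arbitrarily low rates (even in planar networks),'' ECCC Report TR03-016, 2003.
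\bibitem{LMR94} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps,'' \emph{Combinatorica}, vol. 14, 1994.
\bibitem{KS00} M. Kotani and T. Sunada, ``Zeta functions of finite graphs,'' \emph{J. Math. Sci. Univ. Tokyo}, vol. 7, 2000.
\bibitem{CC16} C. Chekuri and J. Chuzhoy, ``Polynomial bounds for the grid-minor theorem,'' \emph{J. ACM}, vol. 63, 2016.
\bibitem{RST94} N. Robertson, P. Seymour, and R. Thomas, ``Quickly excluding a planar graph,'' \emph{J. Combinatorial Theory, Series B}, vol. 62, 1994.
\bibitem{HS08} M. Hilker and C. Schommer, ``A new queueing strategy for the adversarial queueing theory,'' arXiv:0805.0782, 2008.
\bibitem{G90} S. J. Golestani, ``A stop-and-go queueing framework for congestion management,'' in \emph{Proc. ACM SIGCOMM}, 1990.
\bibitem{D13} A. Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Computation Theory}, vol. 5, 2013.
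\bibitem{QV19} M. Qiao and G. Valiant, ``A theory of selective prediction,'' in \emph{Proc. COLT}, 2019.
\end{thebibliography}
\end{document}
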